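# Is One Inference Step Enough?

Claude

*Autonomous unpublished manuscript*

# — A Lemma-Free Proof of Exact Backpropagation in Predictive Coding Networks

## Abstract

Backpropagation (BP) can be carried out exactly by the local dynamics of a predictive coding network, as shown by Song, Lukasiewicz, Xu, and Bogacz. Existing proofs follow the error signal through the network. They establish (1) that each layer rests until the signal arrives, (2) that the arriving errors obey a recursion, and (3) that this recursion yields the error terms and weight updates of BP. We give a proof that uses neither (1) nor (2) and evaluates the dynamics only at time zero. The idea is to allow the supervision signal to change arbitrarily after the first moment. One inference step then turns the hypothesis of the theorem into the same hypothesis for a network with one layer fewer. The proof has no lemmas and one displayed equation. It gives the full theorem, for every schedule of weight updates, and it also applies to biases, general differentiable layers, and arbitrary integration steps.

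## 1 Introduction

Backpropagation (BP) [1] is the standard way to train artificial neural networks (ANNs), while predictive coding networks (PCNs) [2] model the cortex using only local computations. Whittington and Bogacz [3] showed that the learning rule of PCNs, now called inference learning (IL), approximates BP. Song et al. [4] then found three conditions under which the two give identical weight updates, and named the resulting algorithm zero-divergent IL (Z-IL).

Their proof has four parts. A *delay lemma* states that layer $l$ does not move before time $l$ (Lemma A.3 in [4]). A *recursion lemma* uses this to relate the error of layer $l$ at time $l$ to that of layer $l-1$ at time $l-1$ (Lemma A.4). An induction identifies these errors with those of BP (Theorem 3.1), and another use of the delay lemma identifies the weight updates (Theorem 3.2). Extensions to other architectures keep this design [5, 6]. The shorter arguments known to us either modify the dynamics [7] or again track which layers have moved at each time [10, 11].

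Here, we avoid this tracking by reducing the theorem to itself. Our contributions are the following.

- We observe that, for the layers on its input side, a hidden layer is simply an output layer whose target moves. Once moving targets are admitted, the output layer can be deleted after one inference step, and what remains is a smaller instance of the theorem.
- We use this to prove Theorems 3.1 and 3.2 of [4] together, directly from the definitions. The only calculation on the dynamics is the first inference step, where all hidden errors are zero by hypothesis.
- The same proof shows that the supervision signal matters only at the first moment, and that weight changes during inference do not disturb the equalities.

Section 2 fixes the two models. Section 3 explains the reduction and states the theorems, whose complete proof is in Section A.1 of the supplementary material. Section 4 treats general layers, and Section 5 compares the proof with earlier ones.

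## 2 Preliminaries

We use the models of [4], written with vectors and matrices. The output layer has index $0$, and the input layer has index $L\ge 1$ (called $l_{\max}$ in [4]). A datapoint is a pair $s=(s^{\rm in},s^{\rm out})$. The activation function $f$ and its derivative $f'$ act entrywise, $\odot$ is the entrywise product, and $\alpha$ is the learning rate. Where $f$ is not differentiable, any convention for $f'$ shared by both models will do.

### 2.1 ANNs trained with BP

**Prediction:** An ANN with weight matrices $w^1,\dots,w^L$ computes the activities

$$y^L=s^{\rm in},\qquad y^l=w^{l+1}f(y^{l+1})\qquad(0\le l<L).\tag{1}$$

**Learning:** For the loss $E=\frac12\|s^{\rm out}-y^0\|^2$, BP computes the error terms $\delta^l=-\partial E/\partial y^l$ by

$$\delta^0=s^{\rm out}-y^0,\qquad \delta^l=f'(y^l)\odot (w^l)^\top\delta^{l-1}\qquad(0<l<L),\tag{2}$$

and its weight updates are

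$$\Delta w^{l+1}=\alpha\,\delta^l f(y^{l+1})^\top\qquad(0\le l<L).\tag{3}$$

### 2.2 PCNs trained with IL

At each time $t=0,1,2,\dots$, the corresponding PCN has activities $x^0_t,\dots,x^L_t$ and weights $\theta^1_t,\dots,\theta^L_t$. The weights start at $\theta^l_0=w^l$, and the input is held at $x^L_t=s^{\rm in}$. The prediction errors are

$$\varepsilon^l_t=x^l_t-\theta^{l+1}_t f(x^{l+1}_t)\qquad(0\le l<L).\tag{4}$$

**Prediction:** The energy $F_t=\frac12\sum_l\|\varepsilon^l_t\|^2$ measures the total error. With the initial weights, it is zero exactly when all activities are those of Eq. (1).

**Learning:** The output layer is set to $s^{\rm out}$, and the hidden layers perform gradient descent on the energy, with integration step $\gamma$:

$$x^l_{t+1}=x^l_t+\gamma\left(-\varepsilon^l_t+f'(x^l_t)\odot(\theta^l_t)^\top\varepsilon^{l-1}_t\right)\qquad(0<l<L).\tag{5}$$

The weight updates available at time $t$ are

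$$\Delta\theta^{l+1}_t=\alpha\,\varepsilon^l_t f(x^{l+1}_t)^\top\qquad(0\le l<L).\tag{6}$$

Between times $t$ and $t+1$, each weight is either kept or incremented by its entry in Eq. (6). We call these choices the *schedule*. All changes are simultaneous, that is, computed from the state at time $t$.

## 3 Zero Divergence from a Single Inference Step

**Moving Targets.** By a *run on $s$*, we mean a sequence of PCN states that obeys the rules of Section 2.2, under any schedule, with one relaxation: we require $x^0_0=s^{\rm out}$, but leave $x^0_1,x^0_2,\dots$ arbitrary. The setting of [4] is the special case in which $x^0_t=s^{\rm out}$ for all $t$.

The reason for the relaxation is that deleting the output layer of a run leaves a run. The new output layer is the old layer $1$, which in general keeps moving. We never need to know how it moves, since every sequence of later values is admitted.

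**Zero-divergent IL.** The three conditions that define Z-IL in [4] are as follows.

**C1:** The network starts from the forward pass: $x^l_0=y^l$ for $1\le l\le L$. By Eqs. (1) and (4), the hidden errors $\varepsilon^l_0$, $0<l<L$, are then zero.

**C2:** The schedule updates $\theta^{l+1}$ at time $t=l$ and at no other time.

**C3:** The integration step is $\gamma=1$.

Table 1 shows the effect of the first step under C1 and C3. Its second row has the same form as its first, with one layer fewer. This is the whole mechanism of the proof.

*Table 1: Activities before and after the first inference step.*

| | Layer $0$ | Layer $1$ | Layer $2$ | $\cdots$ | Layer $L$ |
|---|---|---|---|---|---|
| $t=0$ | $y^0+\delta^0$ | $y^1$ | $y^2$ | $\cdots$ | $y^L$ |
| $t=1$ | deleted | $y^1+\delta^1$ | $y^2$ | $\cdots$ | $y^L$ |

The next two statements are Theorems 3.1 and 3.2 of [4], extended to all runs. The first concerns the errors, and the second the weight updates.

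**Theorem 3.1.** *In every run on $s$ under C1 and C3, we have $\varepsilon^l_l=\delta^l$ for $0\le l<L$, where $\delta^l$ is the error term of BP on $s$.*

**Theorem 3.2.** *In every run on $s$ under C1 and C3, we have $\Delta\theta^{l+1}_l=\Delta w^{l+1}$ for $0\le l<L$, where $\Delta w^{l+1}$ is the update of BP on $s$.*

Condition C2 applies precisely the updates named in Theorem 3.2. After $L$ steps, Z-IL therefore has the weights $w^l+\Delta w^l$. The two models then enter the next datapoint with equal weights, so they agree throughout training.

## 4 General Layers and Integration Steps

Song et al. also treat biases and $\gamma\ne1$ (Sections A.1 and A.5 in [4]). Our reduction covers both, because it does not depend on the form of a layer.

Let $g^1,\dots,g^L$ be differentiable maps, each with its own parameter vector, and let $J^l$ and $K^l$ be the Jacobians of $g^l(x,\theta)$ in $x$ and in $\theta$. Keep $y^L=s^{\rm in}$ and $\delta^0=s^{\rm out}-y^0$. Over the same index ranges, Eqs. (1)–(3) become

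$$y^l=g^{l+1}(y^{l+1},w^{l+1}),\qquad \delta^l=J^l(y^l,w^l)^\top\delta^{l-1},\qquad \Delta w^{l+1}=\alpha K^{l+1}(y^{l+1},w^{l+1})^\top\delta^l,$$

and Eqs. (4)–(6) become

$$\begin{aligned}
\varepsilon^l_t&=x^l_t-g^{l+1}(x^{l+1}_t,\theta^{l+1}_t),\\
x^l_{t+1}&=x^l_t+\gamma\left(-\varepsilon^l_t+J^l(x^l_t,\theta^l_t)^\top\varepsilon^{l-1}_t\right),\\
\Delta\theta^{l+1}_t&=\alpha K^{l+1}(x^{l+1}_t,\theta^{l+1}_t)^\top\varepsilon^l_t.
\end{aligned}$$

Layers with biases are the case $g^l(x,(W,b))=Wf(x)+b$, and convolutional layers are another example. The following theorem is proved in Section A.2.

**Theorem 4.1.** *For general layers and any $\gamma$, every run under C1 satisfies $\varepsilon^l_l=\gamma^l\delta^l$ and $\Delta\theta^{l+1}_l=\gamma^l\Delta w^{l+1}$ for $0\le l<L$, where $\gamma^l$ is the $l$-th power of $\gamma$.*

## 5 Related Work

One line of work proves exact equivalence for the unmodified inference rule. The theorem and conditions C1–C3 are due to Song et al. [4]. Salvatori et al. extend the result to convolutional and recurrent networks [5] and to levelled computational graphs [6], so the validity of Z-IL for general layers is not new. The proof in [6] is the closest to ours in outline, as it is an induction on depth. However, it still relies on a delay lemma and a recursion lemma, and it treats the weight updates in a second claim.

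A second line changes the inference rule. Rosenbaum [7, Theorem 1] derives an error recursion and gives a short induction under the fixed prediction assumption, which freezes predictions and Jacobians at their forward values. Nothing is frozen in Z-IL. To transfer that argument, one must show that the relevant quantities have not yet moved when they are used, which is the delay lemma.

A third line studies how the error signal is delayed and attenuated in deep PCNs [8, 9]. Casnici et al. [10, Appendix C] and Mohammadi and Ororbia [11] give compact derivations that follow its front layer by layer, with the weights held fixed. At a general time, they use the fact that the next layer has not yet moved, and compute the error that reaches it. Our proof needs no description of the state at a general time, because its induction hypothesis is the theorem itself. Table 2 records the sense in which it is simpler.

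*Table 2: Arguments and the intermediate facts that they establish.*

| Argument | Inference rule | Conclusion | Tracks resting layers over time | Computes errors at a general time |
|---|---|---|---|---|
| [4–6] | unmodified | equality with BP | yes | yes |
| [7] | frozen predictions | equality with BP | no | yes |
| [10, 11] | unmodified | delay and decay of errors | yes | yes |
| This paper | unmodified | equality with BP | no | no |

The delay property is a by-product of our reduction. Deleting the output layer $t$ times leaves a run under C1, so $x^l_t=y^l$ and $\varepsilon^l_t=0$ whenever $t<l<L$.

Finally, giving targets to hidden layers is an old idea. It appears in the work of LeCun [12], in target propagation [13], and in accounts of IL in terms of local targets [14]. The phrase "moving targets" was used by Rohwer [15] for a different algorithm. Bengio and Fischer [16] related the first steps of inference to BP, approximately and for another energy. What we add is the use of an unconstrained target to make the exact theorem reduce to itself. We have not seen this argument in earlier work.

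## 6 Summary and Outlook

We have proved the equivalence of Z-IL and BP from a single inference step. That step hands the target $y^1+\delta^1$ to the network without its output layer, and BP for this smaller problem is the remainder of BP for the original one.

The reduction needs every layer to separate the layers on its two sides. Skip connections break this property, and the identity vertices of [6] restore it. It would be interesting to know which other local learning rules admit a reduction of this kind.

## Broader Impact

This paper makes a known result easier to verify and to teach. It proposes no new training method and makes no empirical claim about learning in the brain.

## A Supplementary Material

### A.1 Proof of Theorems 3.1 and 3.2

**Theorems 3.1 and 3.2.** *In every run under C1 and C3, we have $\varepsilon^l_l=\delta^l$ and $\Delta\theta^{l+1}_l=\Delta w^{l+1}$ for $0\le l<L$.*

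*Proof.* We use induction on $l$, for all networks, datapoints, and runs at once.

♢ *Base Case* ($l=0$): By C1, $x^1_0=y^1$, so $\varepsilon^0_0=s^{\rm out}-w^1f(y^1)=\delta^0$. Eqs. (3) and (6) then give $\Delta\theta^1_0=\Delta w^1$.

♢ *Induction Step* ($0<l<L$): At $t=0$, the output error is $\delta^0$, and the hidden errors vanish by C1. By Eqs. (5) and (6), the first step therefore leaves $x^k$ and $\theta^k$ unchanged for $k\ge2$, and gives

$$x^1_1=y^1+f'(y^1)\odot(w^1)^\top\delta^0=y^1+\delta^1.\tag{7}$$

The rules for $x^k$ and $\theta^k$ with $k\ge 2$ involve neither $x^0$ nor $\theta^1$. So, from time $1$ on, layers $1,\dots,L$ form a run of their own, with output layer $1$, initial weights $w^2,\dots,w^L$, and datapoint $(s^{\rm in},\,y^1+\delta^1)$, and this run satisfies C1 and C3.

Its ANN has activities $y^1,\dots,y^L$ and output error $\delta^1$. By Eqs. (2) and (3), it thus has error terms $\delta^1,\dots,\delta^{L-1}$ and updates $\Delta w^2,\dots,\Delta w^L$. Since layers and times are both numbered one lower in the new run, the claim for $l-1$ in that run is the claim for $l$ in the original one. □

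### A.2 Proof of Theorem 4.1

*Proof.* We repeat the induction with the equations of Section 4.

♢ *Base Case* ($l=0$): Since $(x^1_0,\theta^1_0)=(y^1,w^1)$, we have $\varepsilon^0_0=\delta^0$ and $\Delta\theta^1_0=\alpha K^1(y^1,w^1)^\top\delta^0=\Delta w^1$.

♢ *Induction Step* ($0<l<L$): The hidden errors vanish at $t=0$, so the first step leaves $x^k$ and $\theta^k$ unchanged for $k\ge2$, and gives

$$x^1_1=y^1+\gamma J^1(y^1,w^1)^\top\delta^0=y^1+\gamma\delta^1.$$

As before, from time $1$ on, layers $1,\dots,L$ form a run under C1, now on $(s^{\rm in},\,y^1+\gamma\delta^1)$. BP is linear in the output error, so the ANN of this run has error terms $\gamma\delta^1,\dots,\gamma\delta^{L-1}$ and updates $\gamma\Delta w^2,\dots,\gamma\Delta w^L$. The claim for $l-1$ in this run gives $\varepsilon^l_l=\gamma^{l-1}\cdot\gamma\delta^l$ and $\Delta\theta^{l+1}_l=\gamma^{l-1}\cdot\gamma\Delta w^{l+1}$. □
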